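# Jump detection under undisclosed multiplicative noise when the threshold applies to a sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function jumps where total income crosses an unknown threshold, and the released incomes carry multiplicative noise whose law is fixed and unknown. With a binary response and a single multiplier, neither the location nor the size of the jump is identified. We show that this changes when income is a sum of $p\ge2$ components, released separately with independent multipliers of mean one.

Suppose that the design has bounded support, that its density and the two branches of the regression function are Lipschitz, and that the multipliers have integrable reciprocals. Suppose also that the jump is present, with positive design density, where one component makes up the whole income. Then the threshold is identified without auxiliary data. If the last condition holds for two components, the noise laws and the jump size are identified too. For $\alpha$ bounded derivatives and bounded noise that is ordinary smooth of order $\beta>1/2$, the minimax rate for the threshold is exactly $n^{-\alpha/(2\alpha+2\beta+p)}$. An explicit estimator attains it.

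## 1. Introduction

Australians above a certain taxable income pay the Medicare Levy Surcharge unless they hold private health insurance (PHI). The PHI take-up rate should therefore jump at some income, though not necessarily at the statutory one. Kang, Gong, Gao and Qiu (2015), hereafter KGGQ, sought the location and size of this jump in a research file of tax returns. The Australian Tax Office (ATO) had multiplied the incomes by random numbers and kept their distribution secret. KGGQ proposed a kernel jump detector and proved it consistent when the noise variance tends to zero. An agency's noise does not shrink as more records are released, so it matters whether the jump can be recovered at a fixed noise level.

For a known error law, see Fan and Truong (1993) on regression, Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) on jump locations, and Belomestny and Goldenshluger (2020) on multiplicative errors. Unknown laws are usually handled with extra data. Examples are replicates [Kotlarski (1967)], a sample of the errors [Brenner Miguel, Johannes and Siebel (2023), Johannes and Siebel (2026)] and a sample of true values [Davezies and Le Barbanchon (2017)].

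Less is known without such data. Pei and Shen (2017) take the cutoff as known, and assume normal errors when the predictor is continuous and compliance is imperfect. Schennach and Hu (2013) need a smooth regression function and an independent additive response error, which excludes binary responses. The closest result is that of Gassiat, Le Corff and Lehéricy (2022). They identify an error with independent coordinates when the signal has suitably dependent coordinates and tails lighter than Gaussian, and their rates are logarithmic. In our setting the log incomes have exponential left tails and may be independent, so that theorem does not apply.

Our starting point is a detail in Section 5 of KGGQ. The ATO perturbed three groups of tax return items, while the surcharge depends on their total. KGGQ kept only people with one source of income, to make the errors more homogeneous. We show that, if the groups are perturbed independently, the records with several sources identify the model. The threshold is additive and the noise is multiplicative, and because of this mismatch the jump reveals the noise law. The idea is related to estimating a blur from the image of a known test pattern [Hall and Qiu (2007)]. Here the position and contrast of the pattern are unknown.

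Section 2 gives the model and the estimator. Section 3 states the results, of which Theorems 2 and 4 are the main ones. Section 4 returns to the PHI data, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Proposed methodology

Write $Q=[0,\infty)^p$, $|x|=\sum_k|x_k|$ and $x'=(x_2,\dots,x_p)$, and let $e_1,\dots,e_p$ be the unit vectors. We observe $n$ i.i.d. copies $(W_j,Y_j)$ of a pair $(W,Y)$ from the following model.

(i) The unobserved vector $X$ has density $f$ on $Q$, and
$$m(x)=E(Y\mid X=x)=\begin{cases}m_-(x),&|x|\le s,\\ m_+(x),&|x|>s.\end{cases}\tag{2.1}$$
The jump size at a point of the threshold is $d=m_+-m_-$.

(ii) $W_k=X_kR_k$ for $k=1,\dots,p$. The multipliers $R_k>0$ are independent of each other and of $(X,Y)$, and $ER_k=1$. We write $\nu_k$ for the law of $R_k$, and $\phi_k(t)=ER_k^{it}$.

All of $s,f,m_\pm,\nu_1,\dots,\nu_p$ are unknown. The branches $m_\pm$ may depend on the composition of income. The response may be binary, or follow any other law with bounded conditional second moment. Except in Theorem 1, $p\ge2$.

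The idea of the method is as follows. For a person whose other incomes $x'$ are small, the jump in $\log x_1$ lies at
$$\log(s-|x'|)\approx\log s-|x'|/s.$$
At a high frequency $t$, the Fourier transform in $\log x_1$ is dominated by the jump, so it carries the factor $s^{it}e^{-it|x'|/s}$. The noise in $W_1$ multiplies this by $\phi_1(t)$, which is the same for all values of $W'$ and cancels in a ratio. The second coordinate leaves the factor $e^{-itW_2/(sR_2)}$. As $tW_2$ varies, its average traces out a characteristic function that determines the law of $sR_2$. The mean of that law is $s$.

We therefore estimate $\theta(q)=Eq(sR_2)$ for smooth real functions $q$. Suppose that $s$ and the $R_k$ lie in $[1/L,L]$, and that $f$ and $m_\pm$ have $\alpha$ bounded derivatives. Put
$$N=2\alpha+p,\qquad I_1=[L^{-2},L^2],\qquad I_2=[L^{-2}/2,\,2L^2],$$
and let $\|q\|$ be the $C^N$ norm of $q$ on $I_2$.

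Two kinds of one-sided kernel are needed. For a real, smooth, compactly supported $b$, and for a kernel $\chi$ on $[0,\infty)$, define
$$\check b(u)=\frac1\pi\int b(z)e^{izu}\,dz,\qquad \mathcal F\chi(\lambda)=\int_0^\infty\chi(u)e^{-i\lambda u}\,du.$$
Fourier inversion gives $\operatorname{Re}\mathcal F\check b=b$. For $\lambda$ outside the support of $b$, inserting a factor $e^{-\epsilon u}$ and letting $\epsilon\downarrow0$ gives $\mathcal F\check b(\lambda)=(i\pi)^{-1}\int b(z)(\lambda-z)^{-1}dz$.

Take a nonzero $b_*\ge0$ supported in $[-2,-1]$, and set $\chi_*=i\check b_*$. Take a smooth $\zeta$ supported in $I_2$ and equal to 1 on $I_1$, and set $\chi_q=\check b_q$ with $b_q(\lambda)=\zeta(\lambda)\lambda^{-1}q(1/\lambda)$. Then
$$\mathcal F\chi_*(\lambda)\text{ is real and positive},\qquad \operatorname{Re}\mathcal F\chi_q(\lambda)=\lambda^{-1}q(1/\lambda),\qquad\lambda\in I_1.\tag{2.2}$$
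Define
$$\widehat A_q(t)=\frac1n\sum_{j=1}^nY_j\,W_{j1}^{it}\,\chi_q(tW_{j2})\prod_{k=3}^p\chi_*(tW_{jk}),$$
and define $\widehat A_*(t)$ in the same way with $\chi_*$ in place of $\chi_q$.

Let $K$ be smooth and supported in $[1,2]$, with $\int K=1$ and $\int K(v)v^{-l}dv=0$ for $1\le l<\alpha$. Write $[z]_M$ for the projection of $z\in\mathbb C$ onto the disc of radius $M$, and read a ratio with zero denominator as 0. For a frequency $T\ge1$, which acts as an inverse bandwidth, put
$$\widehat J_q=\operatorname{Re}\int_1^2K(v)\left[\frac{\widehat A_q(Tv)}{\widehat A_*(Tv)}\right]_{B\|q\|}dv,\qquad \widehat\theta(q)=\bigl[\widehat J_q/\widehat J_1\bigr]_{\|q\|}.\tag{2.3}$$
Here $\widehat J_1$ corresponds to $q\equiv1$, and $B$ is a sufficiently large constant depending only on $p,\alpha,L$ and the kernels.

The jump detector $\widehat s_n$ is the point of $[1/L,L]$ nearest to $\widehat\theta(q)$ for $q(v)=v$. Under the normalization $E\log R_k=0$ used by KGGQ, one takes $q=\log$ and estimates $\log s$.

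## 3. Statistical properties

Let $\alpha\ge1$ be an integer and let $L>1$. The $C^\alpha$ norm is the largest supremum norm of the weak partial derivatives of orders $0,\dots,\alpha$. Thus $\alpha=1$ is the Lipschitz case. We use the following conditions.

1. $f$, $m_-$ and $m_+$ have $C^\alpha$ norm at most $L$ on $Q$, $f$ vanishes outside $[0,L]^p$, and $E(Y^2\mid X)\le L$.
2. $s\in[1/L,L]$ and $|d(se_1)|f(se_1)\ge1/L$.
3. Every $R_k$ takes values in $[1/L,L]$.
4. $|\phi_k(t)|\ge L^{-1}(1+|t|)^{-\beta}$ for all $t$ and $k$.
5. $|d(se_2)|f(se_2)\ge1/L$.

Condition (4) is the usual ordinary smoothness. Uniform noise on $[1-r,1+r]$ satisfies it with $\beta=1$. Condition (5) is not needed for the jump location.

The first result shows that a single multiplier is not enough.

**Theorem 1.** *Let $p\ge1$, and suppose that all components share one multiplier, $W=RX$. (This is automatic if $p=1$.) For any $\alpha$, any $\beta>0$ and all large $L$, there are two models with binary $Y$ that satisfy (1)–(4) and give the same law of $(W,Y)$, but have different jump locations and different jump sizes.*

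Independent multipliers remove this obstruction. In each part of the next theorem, identification is among all models that satisfy the assumptions of that part.

**Theorem 2.** *Assume $ER_k^{-1}<\infty$ for all $k$, and assume (1) and (2) with $\alpha=1$ and some unknown $L$.*

*(i) The law of $(W,Y)$ determines $s$ and $\nu_2,\dots,\nu_p$.*

*(ii) If also (5) holds, or if $\nu_1=\nu_2$ is assumed instead, then it determines $\nu_1$, $f$ and $mf$. Hence it determines $m$ and the jump size wherever $f>0$.*

*(iii) Replace the region $|x|\le s$ in (2.1) by $x_1\le\sigma(x')$. Here $\sigma$ is unknown, continuous, and differentiable at 0, with $\sigma(0)=s$ and $\nabla\sigma(0)\ne0$. If all the $\nu_k$ are equal, then the noise law, $f$ and $mf$ are determined.*

The noise in Theorem 2 may be skewed, discrete or log-normal, and $\phi_k$ may have zeros. The components of $X$ may be independent.

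**Theorem 3.** *Assume (1)–(3), and let $\Omega=n^{-1}T^p\int_1^2|\phi_1(Tv)|^{-2}dv$. Then*
$$E|\widehat\theta(q)-\theta(q)|\le C\|q\|\,\bigl(T^{-\alpha}+\Omega^{1/2}+T\Omega\bigr),$$
*where $C$ depends only on $p,\alpha,L,B$ and the kernels.*

Under (4), the resulting rate cannot be improved.

**Theorem 4.** *Let $\beta>1/2$, let $L$ be large enough in terms of $p,\alpha,\beta$, and let $\mathcal P$ be the class of models satisfying (1)–(4). Then*
$$\inf_{\tilde s}\ \sup_{\mathcal P}\ E|\tilde s-s|\ \asymp\ r_n:=n^{-\alpha/(2\alpha+2\beta+p)},$$
*and $\widehat s_n$ with $T=n^{1/(2\alpha+2\beta+p)}$ attains this rate. The minimax rate for $\operatorname{Var}(R_2)$ is also $r_n$.*

*The lower bounds remain true if $Y$ is binary, (5) holds and the $\nu_k$ are known to be equal. The same lower bound applies to the jump size.*

For example, with two components, uniform noise and two derivatives, the error of $\widehat s_n$ is $O(n^{-1/4})$. The exponent tends to $1/2$ as $\alpha$ grows. Ignorance of the noise does cost a power of $n$.

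**Proposition 1.** *Assume (1)–(4) with $\alpha\ge2$. If $\nu_1$ is known, then $s$ can be estimated with error $O_P(n^{-(\alpha+1)/(2\alpha+2\beta+p)})$, uniformly over the class.*

The last result covers arbitrary bounded noise and the jump size. Fix a vector of income shares $\omega\in Q$ with $|\omega|=1$.

**Theorem 5.** *(i) There is an estimator of $s$ that is uniformly consistent over all models satisfying (1)–(3). The same is true of $d(s\omega)$ if also (5) holds and $f(s\omega)\ge1/L$.*

*(ii) Under (1)–(5) and $f(s\omega)\ge1/L$, there is an estimator with $E|\widehat d-d(s\omega)|\le Cn^{-\gamma}$, where $\gamma>0$ depends only on $p$ and $\beta$.*

The exponent obtained in part (ii) is small, and we do not claim that it is optimal.

## 4. Implications for the PHI data

KGGQ report that the ATO's rates came from a bounded range and were equally likely to be positive or negative. This supports (3) and suggests $ER_k=1$. Their description does not say whether the rates for different groups are independent, so independence is our assumption.

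Since $W_k=0$ exactly when $X_k=0$, the file shows which sources of income each person has. Suppose that the people with, say, earnings and investment income satisfy the assumptions of Theorem 2(ii). Their records then identify the noise law for earnings. If the same law is applied to people with earnings only, ordinary deconvolution identifies the take-up curve of that group, including the location and size of its jump. This is the group that KGGQ studied, and by Theorem 1 its own records do not suffice in general.

The results also bear on when secret masking parameters can be discovered, a question discussed by Abowd and Schmutte (2015). Under our conditions, a policy threshold exposes the law of independent multipliers from a single release. With one common multiplier per record it need not do so.

## 5. Concluding remarks

Under the conditions above, a vanishing noise variance is not needed for jump detection, even with a binary response. Several questions remain. First, the optimal rate for the jump size is not determined here. Second, the best $T$ depends on $\alpha$ and $\beta$, and we give no data-driven choice. Third, the existence of the jump is assumed rather than tested. Finally, the method relies on people with one dominant source of income. Its finite-sample performance depends on how many there are, and we have not studied it numerically or on the ATO file.

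## Appendix: Technical details

The letter $C$ denotes constants that depend only on $p,\alpha,\beta,L$ and the fixed auxiliary choices. Products and quotients of vectors are taken coordinatewise. We use the inequality
$$\bigl|[\hat z/\hat w]_M-z/w\bigr|\le4\bigl(|\hat z-z|+M|\hat w-w|\bigr)/|w|\qquad\text{if }|z/w|\le M.\tag{A.1}$$
It follows by considering separately the cases $|\hat w-w|\ge|w|/2$ and $|\hat w-w|<|w|/2$.

### A.1. The transform of the jump

Let $g=mf$, $g_\pm=m_\pm f$ and $G(t,x')=\int_0^\infty x_1^{it}g(x_1,x')\,dx_1$. Put $c=-s\,d(se_1)f(se_1)$, so that $|c|\ge L^{-2}$.

**Lemma 1.** *Under (1) and (2), for $t\ge1$ we have $it\,s^{-it}G(t,x')=D(t,x')+\rho(t,x')$, with the following properties.*

*(a) There are functions $c_l$, with $C^{\alpha-l}$ norm at most $C$ on $\{|x'|\le s\}$ and $c_0(0)=c$, such that*
$$D(t,x')=1\{|x'|<s\}\,(1-|x'|/s)^{it}\sum_{l=0}^{\alpha-1}c_l(x')(i/t)^l.$$

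*(b) For all $x'$, all $T\ge1$ and all $b\in C^2(\mathbb R)$ supported in $[1,2]$,*
$$\int_1^2|\rho(Tv,x')|^2dv\le CT^{1-2\alpha},\qquad\Bigl|\int b(v)\rho(Tv,x')\,dv\Bigr|\le C\|b\|_{C^2}T^{-\alpha}.$$

*(c) There are polynomials $\pi_l$, with $\pi_0=c$ and $|\pi_l(u)|\le C(1+|u|)^{2l}$, such that for $u\in[0,\infty)^{p-1}$,*
$$\Bigl|D(t,u/t)-e^{-i|u|/s}\sum_{l=0}^{\alpha-1}\pi_l(u)t^{-l}\Bigr|\le C(1+|u|)^{2\alpha}t^{-\alpha}.$$

*Proof.* Fix $x'$ and let $F(y)=se^yg(se^y,x')$, so that $s^{-it}G=\int e^{ity}F(y)\,dy$. If $|x'|<s$, then $F$ has one break, at $y_0=\log(1-|x'|/s)$. Otherwise it has none. Away from the break, its derivatives of orders $0,\dots,\alpha$ are bounded by $Ce^y1\{y\le2\log L\}$.

Integrate by parts $\alpha$ times on each side of the break. This gives (a), with
$$c_l(x')=F^{(l)}(y_0-)-F^{(l)}(y_0+)=\bigl[(x_1\partial_1)^l\{x_1(g_--g_+)\}\bigr](s-|x'|,x'),$$
$$\rho(t,x')=-(i/t)^{\alpha-1}\int e^{ity}F^{(\alpha)}(y)\,dy.$$

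The first bound in (b) follows from Plancherel's theorem. For the second, two integrations by parts give
$$\Bigl|\int b(v)v^{1-\alpha}e^{iTvy}dv\Bigr|\le C\|b\|_{C^2}(1+T|y|)^{-2}.$$
Multiply by $T^{1-\alpha}|F^{(\alpha)}(y)|\le CT^{1-\alpha}$ and integrate over $y$.

For (c), put $\epsilon=(1+|u|)^2/t$. If $\epsilon\le\min(1,s/2)$, then
$$t\log\Bigl(1-\frac{|u|}{st}\Bigr)+\frac{|u|}s=-\sum_{j=1}^{\alpha-1}\frac{(|u|/s)^{j+1}}{(j+1)t^j}+O(\epsilon^\alpha).$$
Expand the exponential of $i$ times this expression, and replace $c_l(u/t)$ by its Taylor polynomial of degree $\alpha-l-1$. The coefficient of $t^{-l}$ in the product is a polynomial in $u$ of degree at most $2l$, and the remainder is $O(\epsilon^\alpha)$. For larger $\epsilon$, both $D$ and every term $\pi_l(u)t^{-l}$ are already $O(\epsilon^\alpha)$. ∎

### A.2. Proof of Theorem 2

(i) Let $\Pi=R_2\cdots R_p$. The complex measure $E[YW_1^{it};\,W'\in dw']$ has density
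$$H(t,w')=\phi_1(t)\,E\bigl[\Pi^{-1}G(t,w'/R')\bigr].$$
The function $G(t,\cdot)$ is bounded and continuous, and $E\Pi^{-1}<\infty$. So $H(t,\cdot)$ is continuous on $[0,\infty)^{p-1}$, and the law of $(W,Y)$ determines it at every point. Also, $z\mapsto ER_k^z$ is analytic for $|\operatorname{Re}z|<1$, so the zeros of each $\phi_k$ are isolated.

Lemma 1 with $\alpha=1$ gives $itH(t,w')=\phi_1(t)s^{it}\Lambda(t,w')$, where
$$\Lambda(t,w')=E\bigl[\Pi^{-1}(D+\rho)(t,w'/R')\bigr].$$
Fix $u\in[0,\infty)^{p-1}$ and let $T\to\infty$. Apply dominated convergence to $D$, and Lemma 1(b) with Minkowski's inequality to $\rho$. As functions of $v$,
$$\Lambda(Tv,u/T)\to c\prod_{k\ge2}E\bigl[R_k^{-1}e^{-ivu_k/(sR_k)}\bigr]\quad\text{in }L^2[1,2].$$
For $u=0$ the limit is a nonzero constant. Hence the observable ratio $H(Tv,u/T)/H(Tv,0)$ converges in measure on $[1,2]$ to $\prod_{k\ge2}\psi_k(vu_k)$, where
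$$\psi_k(z)=E\bigl[R_k^{-1}e^{-iz/(sR_k)}\bigr]\big/ER_k^{-1}.$$

The limit is continuous in $v$. So each $\psi_k$ is determined on $[0,\infty)$, and by conjugation on $\mathbb R$. It is the Fourier transform of the law of $\lambda=1/(sR_k)$ reweighted in proportion to $\lambda$. Dividing by $\lambda$ and renormalizing gives the law of $sR_k$. Its mean is $s$, and rescaling gives $\nu_k$.

(ii) Under (5), exchanging the first two coordinates gives $\nu_1$. Once all the $\nu_k$ are known, consider
$$M_j(t):=E\Bigl[Y^j\prod_kX_k^{it_k}\Bigr]=E\Bigl[Y^j\prod_kW_k^{it_k}\Bigr]\Big/\prod_k\phi_k(t_k),\qquad j=0,1.\tag{A.2}$$
This identity holds for almost all $t\in\mathbb R^p$. By continuity it determines $M_0$ and $M_1$, and hence $f$ and $g$.

(iii) When $\sigma(x')>0$, the break is now at $y_0=\log(\sigma(x')/s)$. One integration by parts gives $D=c_0(x')e^{ity_0}$, with $c_0$ bounded and continuous at 0, and the same bound on $\rho$. The proof of (i) then applies with $-1/s$ replaced in $\psi_k$ by $a_k=\partial_k\sigma(0)/s$.

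We have $\psi_k\equiv1$ exactly when $a_k=0$. For any other $k$ we obtain the law of $R_k/a_k$, whose mean is $1/a_k$. This gives the common noise law, and (A.2) applies. ∎

### A.3. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* We may assume $\Omega<\infty$ and, by homogeneity, $\|q\|=1$. Put $\varepsilon=T^{-\alpha}+\Omega^{1/2}+T\Omega$. For $a\in\{q,*\}$ let
$$\kappa_a(u)=\chi_a(u_2)\prod_{k\ge3}\chi_*(u_k),\qquad\bar\kappa_a(u)=E\kappa_a(uR'),\qquad Z_a(t)=\frac{it^ps^{-it}\widehat A_a(t)}{\phi_1(t)}.$$
Then $\widehat A_q/\widehat A_*=Z_q/Z_*$. The functions $\kappa_a$ and $\bar\kappa_a$, and their derivatives of orders 1 and 2, are bounded by $C(1+|u|)^{-N}$.

*Step 1: the mean.* By independence, $E\widehat A_a(t)=\phi_1(t)\int G(t,x')\bar\kappa_a(tx')\,dx'$. Hence
$$EZ_a(t)=\int D(t,u/t)\bar\kappa_a(u)\,du+\rho_a(t),\qquad\rho_a(Tv)=v^{p-1}\int\rho(Tv,u/T)\,\bar\kappa_a(vu)\,du.$$
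Since $N-2\alpha>p-1$, Lemma 1(c) shows that the first term is $P_a(1/t)+O(t^{-\alpha})$. Here $P_a$ is a polynomial of degree less than $\alpha$ with bounded coefficients, and
$$P_a(0)=c\,E\Bigl[R_2^{-1}\mathcal F\chi_a\Bigl(\frac1{sR_2}\Bigr)\Bigr]\prod_{k\ge3}E\Bigl[R_k^{-1}\mathcal F\chi_*\Bigl(\frac1{sR_k}\Bigr)\Bigr].$$
By (2.2), $|P_*(0)|\ge1/C$ and
$$\operatorname{Re}\frac{P_q(0)}{P_*(0)}=J\,\theta(q),\qquad J=\frac{s}{E[R_2^{-1}\mathcal F\chi_*(1/(sR_2))]}\ge\frac1C.\tag{A.3}$$

Lemma 1(b) and Minkowski's inequality give $\int_1^2|\rho_a(Tv)|^2dv\le CT^{1-2\alpha}$. For $b$ as in that lemma, the function $v\mapsto b(v)v^{p-1}\bar\kappa_a(vu)$ has $C^2$ norm at most $C\|b\|_{C^2}(1+|u|)^{2-N}$, which is integrable in $u$. Therefore
$$\Bigl|\int b(v)\rho_a(Tv)\,dv\Bigr|\le C\|b\|_{C^2}T^{-\alpha}.$$

*Step 2: the fluctuation.* Let $\xi_a=Z_a-EZ_a$. By (1) and (3), the measure $E[Y^2;\ \log W_1\in dy,\ W'\in dw']$ and its $w'$-marginal both have densities bounded by $C$. Since $\int|\kappa_a(tw')|^2dw'\le Ct^{1-p}$, we get $E|\xi_a(t)|^2\le Cn^{-1}t^{p+1}|\phi_1(t)|^{-2}$. Thus
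$$E\int_1^2|\xi_a(Tv)|^2dv\le CT\Omega.$$

Averaging over frequencies gains a factor $T$. By the density bound and Plancherel's theorem in $y$,
$$\begin{aligned}E\Bigl|\int b(v)\xi_a(Tv)\,dv\Bigr|^2&\le\frac Cn\iint\Bigl|\int\frac{b(v)(Tv)^p\kappa_a(Tvw')}{\phi_1(Tv)}e^{iTv(y-\log s)}dv\Bigr|^2dy\,dw'\\&\le\frac C{nT}\int\frac{|b(v)|^2(Tv)^{p+1}}{|\phi_1(Tv)|^2}\,dv\ \le\ C\|b\|_\infty^2\,\Omega.\end{aligned}$$

Put $\mathcal E_a(v)=Z_a(Tv)-P_a(1/(Tv))$. Since $T^{1-2\alpha}\le T^{-\alpha}$, Steps 1 and 2 yield
$$E\int_1^2|\mathcal E_a|^2\le C\varepsilon,\qquad E\Bigl|\int b\,\mathcal E_a\Bigr|\le C\|b\|_{C^2}\,\varepsilon.\tag{A.4}$$

*Step 3: the ratio.* Choose $T_0$ and $B$, uniformly over the class, so that $|P_*|\ge1/C$ and $|P_q/P_*|\le B/2$ on $[0,1/T_0]$. For $T<T_0$ the theorem is trivial. For $T\ge T_0$, with the polynomials evaluated at $1/(Tv)$,
$$\Bigl|\Bigl[\frac{P_q+\mathcal E_q}{P_*+\mathcal E_*}\Bigr]_B-\frac{P_q}{P_*}-\frac{\mathcal E_q}{P_*}+\frac{P_q\mathcal E_*}{P_*^2}\Bigr|\le C\bigl(|\mathcal E_q|^2+|\mathcal E_*|^2\bigr).\tag{A.5}$$
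This holds for all values of the errors. When they are small, the projection is inactive and (A.5) is Taylor's formula. Otherwise the left side is at most $C(1+|\mathcal E_q|+|\mathcal E_*|)$, which suffices.

Integrate against $K$. By (A.4), the quadratic terms have expected size $O(\varepsilon)$. So do the linear terms, because $K/P_*$ and $KP_q/P_*^2$ have bounded $C^2$ norms in $v$. Taylor's formula and the moment conditions on $K$ give
$$\int K(v)\,\frac{P_q}{P_*}\Bigl(\frac1{Tv}\Bigr)dv=\frac{P_q(0)}{P_*(0)}+O(T^{-\alpha}).$$
Hence $E|\widehat J_q-J\theta(q)|\le C\varepsilon$ by (A.3). In particular $E|\widehat J_1-J|\le C\varepsilon$, and (A.1) completes the proof. ∎

*Proof of Proposition 1.* Take $T=n^{1/(2\alpha+2\beta+p)}$. Then $\Omega\le CT^{-2\alpha}$, so $\varepsilon\le CT^{-\alpha}$. The function $S(t)=it^p\widehat A_*(t)/\phi_1(t)=s^{it}Z_*(t)$ is now observable.

Choose a smooth $K_1$ supported in $[1,3/2]$, with integral 1, orthogonal to $v^{-j}(v+1/2)^{-l}$ for all $j,l\ge0$ with $1\le j+l<\alpha$. This is possible because these rational functions vanish at infinity, so the constant 1 is not in their span. Step 3, applied to $Z_*(Tv+T/2)/Z_*(Tv)$, gives
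$$\int K_1(v)\bigl[S(Tv+T/2)/S(Tv)\bigr]_4\,dv=s^{iT/2}+O_P(T^{-\alpha}).$$
This determines $\log s$ modulo $4\pi/T$ with error $O_P(T^{-\alpha-1})$. Since $\widehat s_n-s=O_P(T^{-\alpha})=o_P(1/T)$, the branch nearest to $\log\widehat s_n$ is the correct one with probability tending to 1. ∎

### A.4. Proofs of Theorems 1 and 4

Both proofs use the following three ingredients.

*A noise law.* Take an integer $M>\beta$ and put $\beta_0=\beta/M$. Let $U$ be the sum of $M$ independent variables with density proportional to $z^{\beta_0-1}\eta(z)$ on $z>0$. Here $\eta$ is smooth, nonincreasing, equal to 1 near 0, and zero beyond $(\log2)/M$. Let $\nu$ be the law of $R=e^U/Ee^U$, which has mean one and lies in $[1/2,2]$.

For smooth compactly supported $\psi$ with $\psi(0)\neq0$, Erdélyi (1956, Section 2.8) gives
$$\Bigl|\int_0^\infty z^{\beta_0-1}\psi(z)e^{itz}dz\Bigr|\sim\Gamma(\beta_0)|\psi(0)|\,|t|^{-\beta_0},\qquad|t|\to\infty.$$
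The density of each summand is nonincreasing, and strictly decreasing near 0, so its sine transform is positive for $t>0$. It follows that
$$|ER^{it}|\ge C^{-1}(1+|t|)^{-\beta},\qquad|ER^{-1/2+it}|\le C(1+|t|)^{-\beta}.\tag{A.6}$$

*An extra multiplier.* Let $\tau$ be a probability law with a smooth density supported in $[1/2,1]$, and let $\bar\tau<1$ be its mean. For $0<\epsilon\le1/4$ let
$$V\sim\kappa=(1-\epsilon)\delta_\lambda+\epsilon\tau,\qquad\lambda=\frac{1-\epsilon\bar\tau}{1-\epsilon}\le\frac76.$$
Then $EV=1$, $\lambda-1\asymp\epsilon$, $\operatorname{Var}V\asymp\epsilon$ and $|EV^{it}|\ge1/2$. Take $V$ independent of $R$. Both $R$ and $VR$ satisfy (3) and (4) for large $L$.

*A base model.* Let $\Delta=\{x\in Q:|x|\le1\}$. Let $f$ be a smooth compactly supported density on $Q$ that equals a constant $f_0>0$ on $[0,16]^p$. Let $Y$ be binary with $m=\frac12+\frac181_\Delta$, so that $s=1$ and $d=-1/8$.

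*Proof of Theorem 1.* Take $\epsilon=1/4$ and $W=RVX$. This is the base model with common multiplier $VR$. It is also the model with predictor $\tilde X=VX$ and common multiplier $R$. The density of $\tilde X$ is smooth and equals $f_0EV^{-p}$ on $[0,8]^p$. Moreover,
$$E(Y\mid\tilde X=x)=\frac12+\frac1{8EV^{-p}}\Bigl\{(1-\epsilon)\lambda^{-p}1\{|x|\le\lambda\}+\epsilon\int_{v\ge|x|}v^{-p}\,\tau(dv)\Bigr\}.$$
The last integral is smooth on $Q$. So the second model has its only jump at $\lambda>1$, and the absolute size of that jump is less than $1/8$. ∎

*Proof of Theorem 4.* For the stated $T$ we have $\Omega\le CT^{-2\alpha}$. The upper bounds follow from Theorem 3 with $q(v)=v$ and $q(v)=v^2$.

For the lower bounds, we move an independent copy of $V$ from each multiplier into the predictor. The resulting regression function is not smooth enough near the axes, so we smooth it and bound the effect on the data.

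*Step 1: two models.* Put $h=n^{-1/(2\alpha+2\beta+p)}$ and $\epsilon=h^\alpha$, with $n$ large. Write $\circledast$ for multiplicative convolution:
$$(\mu\circledast F)(x)=\int F(x/v)\,(v_1\cdots v_p)^{-1}\mu(dv).$$
Fix an integer $r>\beta+p/2$. Take a smooth function $k_0$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,r-1$. Let $\delta_{\lambda,h}$ be the image of the signed measure $k_0(y)\,dy$ under $y\mapsto\lambda e^{hy}$.

Expand
$$\mu=\kappa^{\otimes p}-(1-\epsilon)^p\delta_\lambda^{\otimes p}$$
into $2^p-1$ product measures. Each has a coefficient of at most $\epsilon$. Let $\mu_h$ be the result of replacing every factor $\delta_\lambda$ in this expansion by $\delta_{\lambda,h}$.

Model 0 is the base model with independent multipliers distributed as $VR$. Model 1 has independent multipliers with law $\nu$, and design density $\tilde f=\kappa^{\otimes p}\circledast f$. This density is smooth and equals $\tilde f_0=f_0(EV^{-1})^p$ on $[0,8]^p$. The response in Model 1 is binary with
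$$\tilde m=\frac12+\frac{f_0}{8\tilde f_0}\Bigl\{(1-\epsilon)^p\lambda^{-p}1_{\lambda\Delta}+\mu_h\circledast1_\Delta\Bigr\}.$$

*Step 2: Model 1 lies in $\mathcal P$.* Substitute $v_k\mapsto1/v_k$. Apart from its coefficient, each term of $\mu_h\circledast1_\Delta$ has the form
$$F(x)=\int1\{x\cdot v\le1\}\prod_ka_k(v_k)\,dv,$$
where the $a_k$ are smooth, supported in $[1/2,2]$, and satisfy $\|a_k^{(j)}\|_1\le Ch^{-j}$ for $0\le j\le\alpha$.

The function $F$ is bounded, constant for $|x|<1/2$, and zero for $|x|>2$. Near any other point, some $x_k$ exceeds $1/(4p)$. Let $A_k(z)=\int_{-\infty}^za_k$. Integrating over $v_k$ first gives
$$F(x)=\int A_k\Bigl(\frac{1-\sum_{l\ne k}x_lv_l}{x_k}\Bigr)\prod_{l\ne k}a_l(v_l)\,dv_l.$$
Since $\|A_k^{(j)}\|_\infty\le\|a_k^{(j)}\|_1$, the $C^\alpha$ norm of $F$ is at most $Ch^{-\alpha}$.

So $\mu_h\circledast1_\Delta$ has supremum norm $O(\epsilon)$ and $C^\alpha$ norm $O(\epsilon h^{-\alpha})=O(1)$. Hence $0\le\tilde m\le1$, and both models satisfy (1)–(5) for large $L$.

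The thresholds are $1$ and $\lambda$. The jump sizes are $-\frac18$ and $-\frac18\{(1-\epsilon)/(\lambda EV^{-1})\}^p$. The noise variances differ by $ER^2\operatorname{Var}V$. All three differences are of order $\epsilon=r_n$.

*Step 3: the observed laws are close.* The density of $W$ is the same in both models, and it is at least $f_0$ on $4\Delta$. The densities of $(W,Y)$ at $Y=1$ differ by
$$\Psi=(f_0/8)\,\nu^{\otimes p}\circledast(\mu-\mu_h)\circledast1_\Delta,$$
which is supported in $4\Delta$. At $Y=0$ they differ by $-\Psi$. In Model 0 we have $P(Y=1\mid W)\in[1/2,5/8]$. Therefore $\chi^2(P_1,P_0)\le C\|\Psi\|_2^2$.

We use the Mellin transform $\mathcal MF(t)=\int F(x)\prod_kx_k^{-1/2+it_k}dx$, defined in the same way for measures. It turns $\circledast$ into a product, and $\|\mathcal MF\|_2^2=(2\pi)^p\|F\|_2^2$.

Let $t_+=\sum_kt_k$. Dirichlet's integral and Stirling's formula give
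$$|\mathcal M1_\Delta(t)|^2=\frac{\prod_k|\Gamma(\frac12+it_k)|^2}{|\Gamma(1+\frac p2+it_+)|^2}\le\frac{Ce^{-\pi(|t|-|t_+|)}}{(1+|t_+|)^{p+1}}\le\frac C{(1+|t|)^{p+1}}.$$
The last step uses $1+|t|\le(1+|t_+|)(1+|t|-|t_+|)$.

For real $z$, the moment conditions on $k_0$ give $|\mathcal M(\delta_\lambda-\delta_{\lambda,h})(z)|\le C\min\{1,h(1+|z|)\}^r$. Replacing one factor at a time, we obtain
$$|\mathcal M(\mu-\mu_h)(t)|\le C\epsilon\sum_k\min\{1,h(1+|t_k|)\}^r.$$
Combine these bounds with (A.6). In the $k$th summand, the integrals over the other coordinates converge because $\beta>1/2$. Since $2r>2\beta+p$,
$$\|\Psi\|_2^2\le C\epsilon^2\int_{\mathbb R}\frac{\min\{1,h(1+|z|)\}^{2r}}{(1+|z|)^{2\beta+p+1}}\,dz\le C\epsilon^2h^{2\beta+p}=\frac Cn.$$

The $\chi^2$ divergence between the laws of the two samples is thus at most $(1+C/n)^n-1\le e^C$. A bounded $\chi^2$ divergence keeps the larger error probability of every test above a positive constant [Tsybakov (2009), Theorem 2.2]. The three lower bounds follow. ∎

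### A.5. Proof of Theorem 5

We may take $\alpha=1$.

(i) Consider the tuples $(s,f,m_\pm,\nu_1,\dots,\nu_p)$ that satisfy the assumptions, with the functions restricted to $[0,L]^p$. They form a compact set under uniform convergence of functions and weak convergence of laws. The map from a tuple to
$$\Xi(t)=\bigl(Ee^{it\cdot W},\ E[Ye^{it\cdot W}]\bigr)$$
is continuous into $L^2(e^{-|t|^2}dt)$.

The proof of Theorem 2 uses only $\Xi$. So $\Xi$ determines $s$ and, under the extra assumptions, $d(s\omega)$. Both are continuous in the tuple, so by compactness they are uniformly continuous functions of $\Xi$. The empirical version $\widehat\Xi$ satisfies $E\|\widehat\Xi-\Xi\|^2\le C/n$. In a fixed dense sequence of tuples, take the first that minimizes the distance to $\widehat\Xi$ to within $1/n$. Its values of $s$ and $d(s\omega)$ are uniformly consistent.

(ii) Now $N=p+2$ and $r_n=n^{-1/(2+2\beta+p)}$. Apply Theorem 3 to $q(v)=\cos(z\log v)$ and $q(v)=\sin(z\log v)$. This estimates $s^{iz}\phi_2(z)$. Multiply by $\widehat s_n^{-iz}$ and project onto the unit disc. Relabeling the coordinates, and using (5) for $k=1$, we get estimators with
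$$E|\widehat\phi_k(z)-\phi_k(z)|\le C(1+|z|)^Nr_n,\qquad k=1,\dots,p.$$
Insert these and the sample means in (A.2), and project onto the disc of radius $L$. By (A.1) and (4),
$$E|\widehat M_j(t)-M_j(t)|\le C(1+|t|)^{N+p\beta}r_n.$$

Let $\psi\ge0$ be smooth, nonzero and supported in $[-1,1]^p$. For small $\ell>0$ and $z\in(0,\infty)^p$ put
$$S_j(z)=E\bigl[Y^j\psi\bigl(\ell^{-1}\log(X/z)\bigr)\bigr],\qquad j=0,1.$$
By Fourier inversion, $S_j(z)$ is the integral of $M_j(t)$ against a weight of modulus $C\ell^p|\hat\psi(\ell t)|$, where $\hat\psi$ is the Fourier transform of $\psi$. The plug-in estimator therefore satisfies
$$E\sup_z|\widehat S_j(z)-S_j(z)|\le C\ell^{-N-p\beta}r_n.$$

As in KGGQ, we use neighborhoods one step away from the jump. Take
$$z^\pm=\widehat s_ne^{\pm3\ell}\bigl\{(1-\ell)\omega+(\ell/p)(1,\dots,1)\bigr\}.$$
The event $|\log(\widehat s_n/s)|\le\ell$ fails with probability at most $Cr_n/\ell$. On this event, the two neighborhoods lie on opposite sides of the threshold and within $C\ell$ of $s\omega$. Hence
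$$S_0(z^\pm)\ge\ell^{2p}/C,\qquad S_1(z^\pm)/S_0(z^\pm)=m_\pm(s\omega)+O(\ell).$$

Let $\widehat d$ be the value of $\operatorname{Re}[\widehat S_1/\widehat S_0]_L$ at $z^+$ minus its value at $z^-$. By (A.1),
$$E|\widehat d-d(s\omega)|\le C\bigl(\ell+\ell^{-N-p\beta-2p}r_n\bigr).$$
Balancing the two terms gives the claim with $1/\gamma=(2+2\beta+p)(3p+3+p\beta)$. ∎
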